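# Learning One Probabilistic Model for All Expected Utility Maximizing Investors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a probabilistic model that will be used for betting must be built for the bettor's utility function. For the conditional horse race, we show that it need not be. From the odds and a sample of size proportional to $n$, one can learn a single randomized model under which every risk-averse investor comes within $\tilde O(n^{-1/2})$ of his best benchmark strategy, in units of the range of his utility. Up to logarithmic factors, this is the best worst-case rate attainable even when the utility is known. For a finite list of candidate models, the number of states enters only through an iterated logarithm of the longest odds. No bounds on risk aversion are needed, and logarithmic and power utilities are included. The analogous goal for general decision makers is known to be unattainable with three states. We extend our result to markets with submodular prices, and we show that it fails in an incomplete market with three states and two assets.

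**Keywords:** Learning Probabilistic Models, Expected Utility, Horse Race, Omniprediction, Market Completeness

## 1. Introduction

Friedman and Sandow (2003) judge a probabilistic model by the expected utility of an investor who believes it and bets accordingly in a horse race. They learn a model for a given utility function, so that different investors generally receive different models. They also show that their method does not depend on the odds exactly when the utility is logarithmic. A model builder, however, often faces the opposite difficulty: the odds are public, and the utility functions of his clients are not. In this paper, we determine how much he loses by publishing one model for all of them.

A predictor that serves many loss functions at once is called an omnipredictor (Gopalan et al., 2022). With two states, accuracy $\varepsilon$ can be reached for broad classes of losses with about $\varepsilon^{-2}$ observations (see, for example, Okoroafor et al., 2025). With $m\ge3$ states, the problem is much harder. Hu et al. (2026) use about $\varepsilon^{-(m+1)}$ observations. Rivkin et al. (2026) show that about $\varepsilon^{-\max\{m-1,(m+2)/2\}}$ are necessary and sufficient for Lipschitz losses. They also show that no finite sample suffices for all bounded proper losses, even against two candidate models. Better guarantees are available for finite families of losses (Chernov and Vovk, 2009) and for losses that decompose over the states (Noarov et al., 2025). Hu et al. (2023) treat binary outcomes under constraints, such as budgets, that hold on average.

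These positive results do not give a bound for the family of all investors. That family is infinite-dimensional, and the budget couples all the bets in each race. An investor's realized utility may be unbounded, and it has no Lipschitz bound as a function of the model.

We show that one model nevertheless serves all investors with about $\varepsilon^{-2}$ observations (see Theorem 1). Each investor simply bets optimally according to the published probabilities. He then does nearly as well as he would with any candidate model, and with any model in the family that Friedman and Sandow tailor to his own utility from the market prior. The structure of the market is essential. The result survives certain frictions (see Theorem 2), but in a trinomial market no amount of data replaces knowledge of the utility (see Theorem 3).

The proof rests on one observation. Investors can be sorted into $\exp(\tilde O(1/\varepsilon))$ groups such that, in every race, members of a group have nearly the same optimal value and nearly ordered vectors of realized utilities. Ordered vectors with nearly the same mean are close in $L^1$. Thus the outcomes of the bets are stable under the published model, although they need not be stable under the true measure.

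The other ingredients have precedents. We compare real and simulated outcomes, as do Gopalan et al. (2023), and we make them agree by defensive forecasting (Vovk et al., 2005; Chernov and Vovk, 2009). We use chaining with adaptive truncation (Ossiander, 1987); chaining is applied to omniprediction by Rivkin et al. (2026). We offset variance against a benchmark's suboptimality, as do Liu et al. (2026) for two states. We handle unbounded utilities by censoring likelihood ratios, as in Huber (1965).

Our result is statistical, and we do not give a computationally efficient procedure. The learned model is randomized, like those of Okoroafor et al. (2025) and Rivkin et al. (2026), and bets are nonnegative throughout.

Section 2 treats the horse race, and Section 3 treats more general markets. The longer proofs are in the appendices.

## 2. The Conditional Horse Race

### 2.1 Preliminaries

The state $Y$ takes values in a set $\mathcal Y$ with $m$ elements. The explanatory variable $X$ takes values in a countable set $\mathcal X$. Countability only removes questions of measurability, and no bound depends on the size of $\mathcal X$. We have $2n$ independent observations, $n\ge3$, from an arbitrary unknown measure $p$.

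After seeing $x$, an investor divides one unit among bets on the states. A unit bet on $y$ pays $O(x,y)>0$ if $Y=y$. We write $\pi_y=1/O(x,y)$, suppressing $x$, and call a wealth vector $w\ge0$ *affordable* if $\pi\cdot w\le1$.

**Assumption 1** *The model builder knows the odds. They satisfy $O(x,y)\le M$, where $M\ge3$, and $\sum_y\pi_y\le1$.*

The last condition fixes the unit of wealth: if the riskless payoff is always at least $b>0$, we measure payoffs in units of $b$. Affordable vectors lie in $[0,M]^{\mathcal Y}$, and the constant vector $1$ is affordable.

A *utility function* is a strictly increasing, strictly concave function $U$ on $(0,\infty)$. We define $U(0)$ as the limit, which may be $-\infty$. An investor who believes the probability vector $q>0$ chooses the affordable vector $w^U(q)$ that maximizes $\sum_yq_yU(w_y)$. If $e^\mu$ is the Lagrange multiplier of his budget, then

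$$w^U_y(q)=g_U\big(\log(q_y/\pi_y)-\mu\big),\qquad g_U(z)=\arg\max_{0\le a\le M}\{e^zU(a)-a\}.\tag{1}$$

The function $g_U$ is continuous and nondecreasing.

**Definition 1** *A randomized model assigns to each $x$ a distribution over probability vectors. One vector $q$ is drawn from it and published to all investors. The performance of the model for $U$ is $E[U(w^U_Y(q))]$, where the expectation is over $(X,Y)\sim p$ and the draw of $q$.*

### 2.2 Benchmark Strategies

We fix a set $\mathcal S$ of *scores* $\varphi:\mathcal X\times\mathcal Y\to\mathbf R$. It is the union of $H$ families of the form

$$\{\varphi^0+\beta^Tf:\beta\in\mathbf R^D\},$$

each with its own $\varphi^0$ and feature vector $f$. We place no bounds on $\varphi^0$, $f$ or $\beta$. The case $D=0$ is a finite list of scores.

**Definition 2** *A benchmark strategy is a rule that is affordable at every $x$ and has the form*

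$$w(x,y)=g\big(\varphi(x,y)-\mu(x)\big),\tag{2}$$

*where $\varphi\in\mathcal S$, the function $g:\mathbf R\to[0,M]$ is nondecreasing and right-continuous, and $\mu:\mathcal X\to\mathbf R$ is arbitrary. We put $w_{\min}=\min\{1/2,\inf_{x,y}w(x,y)\}$.*

#### 2.2.1 Example: Candidate Models

Let $h(y|x)>0$ be a candidate model. By Equation 1, the optimal bets of every investor who believes $h$ form a benchmark strategy with score $\log(hO)$. Likewise, one family of scores covers all the exponential models $h\propto q^0e^{\beta^Tf}$ with a given positive prior $q^0$.

#### 2.2.2 Example: Models Tailored to the Investor

The connecting equation of Friedman and Sandow (2003, Problem 9) describes models whose optimal wealth $w$ satisfies

$$U(w(x,y))=U(w^U_y(q^0))+\beta^Tf(x,y)-\mu_x.$$

For the market prior $q^0\propto\pi$, the first term on the right does not depend on $y$. Hence, whenever its bets are nonnegative, $w$ is a benchmark strategy with score $\beta^Tf$ and with $g=U^{-1}$ clipped to $[0,M]$. One family of scores therefore covers the tailored models of all investors. We make no such claim when a nonlogarithmic utility is combined with an arbitrary prior.

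### 2.3 One Model for All Investors

For $\delta\in(0,1)$, we put

$$\Lambda=\log(n\log M),\qquad \Xi=\log\frac H\delta+D\log(mn\log M),\qquad \tau=\sqrt{\frac{\Xi+\Lambda\log^3n}{n}}.$$

Throughout, $C$ denotes an absolute constant, which may change from line to line.

**Theorem 1** *Under Assumption 1, there is a method that uses only the data, the odds, $\mathcal S$ and $\delta$, and returns a randomized model with the following property. With probability at least $1-\delta$, simultaneously for all utility functions $U$ and all benchmark strategies $w$,*

$$E\big[U(w^U_Y(q))\big]\ \ge\ E\big[U(w(X,Y))\big]-C\tau\,\big(U(M)-U(w_{\min})\big).\tag{3}$$

Proof: See Section 2.4.

Since the bound is simultaneous, the benchmark may be fitted to the same data by someone who knows $U$. The last factor in Equation 3 is at most $1$ for utilities with values in $[0,1]$. It is $\log(M/w_{\min})$ for logarithmic utility, and at most $w_{\min}^{1-\kappa}/(\kappa-1)$ for power utility with risk aversion $\kappa>1$.

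The term $\sqrt{(\log H)/n}$ is unavoidable even if $U$ is known. To see this, take two horses with odds $2$, let $\mathcal X$ have $k$ points, and take the $H=2^k$ models that give probability $3/4$ to a designated horse at each point. A nearly risk-neutral investor stakes everything on the designated horse. The expected wealth of any strategy is twice the accuracy of the classifier that picks each horse with probability equal to its stake. The minimax lower bound for classification (see, for example, Devroye et al., 1996, Chapter 14) then forces an expected shortfall of order $\sqrt{k/n}$, for $2\le k\le n/C$. Particular utilities may admit faster rates.

### 2.4 Modeling Approach

An investor who believes $q\propto\pi$ holds a constant wealth of at least $1$. Since $\tau\ge n^{-1/2}$, this model proves Theorem 1 if $\tau>1$ or if $n$ is below an absolute constant. We therefore assume that $\tau\le1$ and that $n$ is large.

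We replace each utility by its *loss*

$$v(a)=1+\frac{U(M)-U(a)}{U(M)-U(1/2)},\qquad 0\le a\le M.\tag{4}$$

The loss is convex and decreasing, with $v(M)=1$ and $v(1/2)=2$, and it determines the investor's bets. We apply functions and inequalities to vectors coordinatewise, and write $\|\ell\|=\max_y|\ell_y|$.

#### 2.4.1 Consistency with the Data

By compactness, there is a finite set $\mathcal R$ of positive probability vectors such that every probability vector is at most $e^{1/n}r$ for some $r\in\mathcal R$. We first learn a randomized model $Q(r|x)$ with values in $\mathcal R$. It defines two laws for $(x,r,y)$:

- under $P$, we draw $(x,y)\sim p$ and then $r\sim Q(\cdot|x)$;
- under $R$, we draw $(x,r)$ in the same way and then $y\sim r$.

We write $P[G]$ and $R[G]$ for expectations. A *test* is a function $G(x,r,y)$ with values in $[-1/2,1/2]$.

**Lemma 1** *Given finitely many tests, with positive weights $\omega_G$ of sum at most one, we can learn $Q$ from $n$ observations so that, with probability at least $1-\delta/2$, every test satisfies*

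$$P[G]-R[G]\le2R[G^2]+\frac3n\log\frac{10}{\delta\omega_G}.\tag{5}$$

Proof: See Appendix A.

It is important that the second moment in Equation 5 is taken under $R$.

#### 2.4.2 Robustness

We do not publish $r$ itself. Given $x$ and $r$, let $z$ solve $\sum_y(z\pi_y-r_y)_+=\tau$. We publish

$$q_y\propto\pi_ye^{\gamma_y},\qquad \gamma_y=\frac1n\Big\lceil n\log\max\{r_y/\pi_y,\,z\}\Big\rceil.\tag{6}$$

Since $\tau\le z\le2M$ and $r_y/\pi_y\le M$, every $\gamma_y$ lies in the fixed grid

$$\Gamma=\tfrac1n\mathbf Z\cap[\log\tau,\,1+\log(2M)],$$

and $\log|\Gamma|\le C\Lambda$. Let $\ell_v=v(w^U(q))$ be the investor's vector of losses, which depends on $(x,r)$. For $\ell\ge0$, we define

$$\Phi(\ell)=r\cdot\ell+\tau\|\ell\|.$$

**Lemma 2** *For every $(x,r)$, every loss $v$ and every affordable $w$, we have $\Phi(\ell_v)\le e^{1/n}\Phi(v(w))$. In particular, $\Phi(\ell_v)\le8$.*

Proof: Put $\alpha=(z\pi-r)_+$ and $\bar q=\pi e^\gamma$. Then $r+\alpha\le\bar q\le e^{1/n}(r+\alpha)$. The vector $\alpha$ has mass $\tau$ and is supported where $\gamma$ is smallest. By Equation 1, $\ell_v$ is largest there. Using the optimality of the investor's bets, we obtain

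$$\Phi(\ell_v)=(r+\alpha)\cdot\ell_v\le\bar q\cdot\ell_v\le\bar q\cdot v(w)\le e^{1/n}\Phi(v(w)).$$

The choice $w=1$ gives the last claim. □

#### 2.4.3 Grouping the Investors

Let $d=\lceil\log n\rceil$, so that $\|\ell_v\|\le8/\tau\le e^d$. For each integer $j\ge0$ with $\varepsilon_j:=2^{-j}\ge1/n$, let $T_j=\{0,\varepsilon_j,2\varepsilon_j,\dots,d\}$.

**Definition 3** *Let $a_t=\min\{a\in[0,M]:v(a)\le e^t\}$. The level-$j$ code of $v$ is the list of the integers $\lfloor\varepsilon_j^{-1}\log(1+a_t)\rfloor$, for $t\in T_j$.*

There are at most $\exp(C|T_j|\Lambda)$ codes at level $j$, and each determines the codes at lower levels. Investors with the same code can afford nearly the same losses.

**Lemma 3** *Let $v$ and $v'$ have the same level-$j$ code, and write $\varepsilon=\varepsilon_j$. Suppose that $w'\in[0,M]^{\mathcal Y}$, $\pi\cdot w'\le e^\varepsilon$ and $v'(w')\le e^d$. Then some affordable $w$ satisfies $v(w)\le(1+40\varepsilon)v'(w')$.*

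Proof: For each $y$, take the least $t\in T_j$ with $v'(w'_y)\le e^t$, and let $w''_y$ be the number $a_t$ that belongs to $v$. Then $v(w'')\le e^\varepsilon v'(w')$. Equality of the codes gives $1+w''\le e^\varepsilon(1+w')$, so

$$\pi\cdot w''\le e^{2\varepsilon}+e^\varepsilon-1\le1+9\varepsilon.$$

Thus $w=(w''+18\varepsilon\cdot\frac12)/(1+18\varepsilon)$ is affordable. By convexity, $v(w)\le e^\varepsilon v'(w')+36\varepsilon$. The claim follows because $v'\ge1$. □

For $\ell\in[1,\infty]^{\mathcal Y}$, let $A_j(\ell)=\{(t,y)\in T_j\times\mathcal Y:\ell_y\le e^t\}$.

**Lemma 4** *Suppose that the sets $A_j(\ell)$ are totally ordered by inclusion as $\ell$ ranges over a nonempty family. Then the family has members $\ell^-$ and $\ell^+$ such that every member $\ell$ satisfies*

$$\min\{\ell^-,e^d\}\le e^{\varepsilon_j}\ell,\qquad \min\{\ell,e^d\}\le e^{\varepsilon_j}\ell^+.$$

Proof: If $A_j(\ell)\subset A_j(\ell')$, then $\min\{\ell'_y,e^d\}\le e^{\varepsilon_j}\ell_y$. This is clear if $\ell_y>e^d$. Otherwise it follows by taking the least $t\in T_j$ with $\ell_y\le e^t$. There are finitely many sets, so we can let $\ell^-$ have the largest and $\ell^+$ the smallest. □

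The horse race supplies such families. For a loss $v$ and a function $g$ as in Definition 2, we define the *thresholds*

$$\sigma_t=\inf\{z:v(g(z))\le e^t\}\in[-\infty,\infty].$$

If $\ell_y=v(g(\varphi_y-\mu))$, then right-continuity gives

$$A_j(\ell)=\{(t,y):\varphi_y-\sigma_t\ge\mu\}.\tag{7}$$

Hence Lemma 4 applies to any family whose members order the pairs $(t,y)$ by $\varphi_y-\sigma_t$ in the same way, including ties. The multipliers $\mu$ may be arbitrary.

To count orderings, we use the standard fact that $N$ affine functions on $\mathbf R^k$ have at most $(2N+1)^k$ sign patterns in $\{-,0,+\}^N$.

We put two losses in the same *level-$j$ group* if they have the same level-$j$ code and order the pairs $(t,\gamma)\in T_j\times\Gamma$ by $\gamma-\sigma_t$ in the same way. Here the thresholds are computed with $g=g_U$. The groups at each level refine those at the preceding level. There are $3^{|T_j|}$ ways to specify which thresholds equal $\pm\infty$, and the ordering is then a sign pattern of affine functions of the finite ones. So there are at most $\exp(C|T_j|\Lambda)$ groups.

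**Lemma 5** *Let $\underline\ell_j$ and $\overline\ell_j$ be the coordinatewise infimum and supremum of $\ell_v$ over a level-$j$ group. There is an absolute constant $C_1\ge8$ such that, for every $(x,r)$,*

$$r\cdot(\overline\ell_j-\underline\ell_j)+\tau\big(\|\overline\ell_j\|-\|\underline\ell_j\|\big)\le C_1\varepsilon_j.\tag{8}$$

Proof: Write $\varepsilon=\varepsilon_j$. By Equations 1, 6 and 7, Lemma 4 applies to the vectors $\ell_v$ of the group, all of which are at most $e^d$. By Lemmas 2 and 3, $\Phi(\ell^+)\le e^{1/n}(1+40\varepsilon)\Phi(\ell^-)$. Therefore

$$\Phi(\overline\ell_j)\le e^\varepsilon\Phi(\ell^+)\le e^{3\varepsilon}(1+40\varepsilon)\Phi(\underline\ell_j).$$

The left side of Equation 8 is $\Phi(\overline\ell_j)-\Phi(\underline\ell_j)$, and $\Phi(\underline\ell_j)\le8$. □

#### 2.4.4 Choosing the Tests

Let $J$ be the least integer with $2C_1\varepsilon_J\le\tau$. Then $\varepsilon_J>\tau/(4C_1)\ge1/n$. For $0\le j\le J$, we put

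$$\kappa_j=\frac15\Big(2^{-j/2}+\frac1{J+1}\Big),\qquad \eta_j=\frac{\kappa_j\tau}{12C_1\varepsilon_j}.$$

We note that $\sum_j\kappa_j\le1$ and $\eta_j\le\kappa_j/3$.

In Appendices B and C, we construct a total of $N_j$ tests at level $j$, using only the first $n$ observations, with

$$\log N_j\le C(\varepsilon_j^{-1}\Lambda\log n+\Xi).\tag{9}$$

We give each of them the weight $1/((J+1)N_j)$ and apply Lemma 1 to the other $n$ observations. The last term of Equation 5 is then $c_j/n$, where $c_j=3\log(10(J+1)N_j/\delta)$. Since $J\le\log_2n$,

$$\sum_{j=0}^J\frac{c_j}{n\eta_j}\le\frac C{n\tau}\Big((J+1)^2\Lambda\log n+\Xi\sum_j2^{-j/2}\Big)\le C\tau.\tag{10}$$

Let $V_v=R[\Phi(\ell_v)]\le8$. We compare both the investor and his benchmarks with this number.

**Lemma 6** *If all the tests satisfy Equation 5, then $P[\ell_v]\le V_v+C\tau$ for every loss $v$.*

Proof: See Appendix B.

**Lemma 7** *With probability at least $1-\delta/2$, the first $n$ observations have the following property. If all the tests satisfy Equation 5, then $P[v(w)]\ge V_v-C\tau\,v(w_{\min})$ for every loss $v$ and every benchmark strategy $w$.*

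Proof: See Appendix C.

By Lemmas 1, 6 and 7, with probability at least $1-\delta$ we have

$$P[\ell_v]\le P[v(w)]+C\tau\,v(w_{\min})$$

for all $v$ and $w$. Since $v(w_{\min})\ge2$, we have $v(w_{\min})\le2(v(w_{\min})-1)$. Multiplying by $U(M)-U(1/2)$ and using Equation 4, we obtain Equation 3. This proves Theorem 1. □

### 2.5 Summary of Modeling Approach

The method consists of the following steps.

1. Group the investors as in Section 2.4.3.
2. Use the first half of the data to group the benchmarks as in Appendix C.
3. Use the second half to learn a randomized model $Q$ that passes the tests associated with these groups.
4. For a new $x$, draw $r\sim Q(\cdot|x)$ and publish the vector $q$ of Equation 6.

## 3. More General Markets

### 3.1 Markets with Frictions

Suppose that, at each $x$, a wealth vector $w\ge0$ costs

$$c(w)=\int_0^\infty\nu(\{y:w_y>a\})\,da,$$

and is affordable if $c(w)\le1$ (see Chateauneuf et al., 1996, for prices of this form).

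**Assumption 2** *The set function $\nu$, which may depend on $x$, is known, nondecreasing and submodular. It satisfies $\nu(\emptyset)=0$, $\nu(\{y\})\ge1/M$ and $\nu(\mathcal Y)\le1$, where $M\ge3$.*

For example, $\nu(A)=\min\{1,\sum_{y\in A}1/O(x,y)\}$ describes a race with a track take in which the investor may keep cash.

**Theorem 2** *Theorem 1 holds with Assumption 2 in place of Assumption 1. Moreover, each positive candidate model has a score, independent of $U$, for which the optimal strategies of all investors who believe that model have the form of Equation 2.*

Proof: See Appendix D.

### 3.2 Incomplete Markets

We now consider a bond and one stock in a market with three states. The investor maximizes expected utility over the portfolios with nonnegative wealth.

**Theorem 3** *For every $n$, there are a finite set $\mathcal X$, an arbitrage-free market of this kind at each $x$ with all attainable wealth in $[0,9]$, and two candidate models with the following property. Consider any method that learns a randomized model from $n$ observations without knowing the utility. Then there are a measure $p$ and a continuously differentiable utility $U$, with $U(9)-U(0)\le10$, for which the expected performance of the learned model is at least $1/5$ below that of the better candidate.*

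Proof: See Appendix E.

The utility in Theorem 3 is fixed before the data are drawn. A model builder who knew it could select the candidate with the higher sample utility, and would lose $O(n^{-1/2})$ in expectation by Hoeffding's inequality. The failure is therefore due to ignorance of the utility alone.

## Appendix A. Proof of Lemma 1

For each test, put

$$F_G(x,r,y)=\frac{(1-G(x,r,y))^{-1}}{\sum_{y'}r_{y'}(1-G(x,r,y'))^{-1}}.$$

We process the observations $(x_i,y_i)$ in order and draw a vector $r_i$ for each. Let

$$Z_{G,i}=\prod_{k\le i}F_G(x_k,r_k,y_k),\qquad Z_i=\sum_G\omega_GZ_{G,i}.$$

At step $i$, for each $x$, consider the finite matrix $K(r,y)=\sum_G\omega_GZ_{G,i-1}F_G(x,r,y)$. We have $\sum_yr_yK(r,y)=Z_{i-1}$. So, against each distribution of $y$, some $r\in\mathcal R$ makes the expectation of $K$ at most $e^{1/n}Z_{i-1}$. By the minimax theorem, there is a distribution $Q_i(\cdot|x)$ with

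$$\sum_rQ_i(r|x)K(r,y)\le e^{1/n}Z_{i-1}\quad\text{for all }y.$$

We draw $r_i\sim Q_i(\cdot|x_i)$ without using $y_i$. Then $E[Z_n]\le e$. We return $Q=\frac1n\sum_iQ_i$.

Let $P_i$ and $R_i$ be the laws defined by $Q_i$. Each factor in the products

$$Z'_G=\prod_i\frac{1-G(x_i,r_i,y_i)}{P_i[1-G]},\qquad Z''_G=\prod_i\frac{\sum_yr_{i,y}(1-G(x_i,r_i,y))^{-1}}{R_i[(1-G)^{-1}]}$$

has conditional mean one given the earlier steps. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_G\omega_G(Z_{G,n}+Z'_G+Z''_G)\le10/\delta.$$

On this event, every test satisfies

$$3\log\frac{10}{\delta\omega_G}\ge\log(Z_{G,n}Z'_GZ''_G)=-\sum_i\Big(\log P_i[1-G]+\log R_i[(1-G)^{-1}]\Big).$$

Since $\log a\le a-1$ and $(1-G)^{-1}\le1+G+2G^2$, the right side is at least $n(P[G]-R[G]-2R[G^2])$. □

## Appendix B. Proof of Lemma 6

Fix $v$, and let $\underline\ell_j$ and $\overline\ell_j$ belong to its level-$j$ group. The former increase with $j$, the latter decrease, and $\ell_v$ lies between them. Put $\underline\ell_{-1}=0$.

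For each $(x,r)$, let $k$ be the least $j\ge0$ with

$$\tau\|\underline\ell_j\|\ge2C_1\varepsilon_j.$$

Since losses are at least $1$, we have $k\le J$. Equation 8 at level $k$ gives

$$r\cdot\overline\ell_k\le r\cdot\ell_v+\tfrac\tau2\|\ell_v\|,\qquad \|\overline\ell_k\|\le\tfrac32\|\ell_v\|.\tag{11}$$

We define

$$\psi_j=\mathbf 1_{\{k\ge j\}}(\underline\ell_j-\underline\ell_{j-1})+\mathbf 1_{\{k=j\}}(\overline\ell_j-\underline\ell_j).$$

These functions are nonnegative, and $\sum_{j=0}^J\psi_j=\overline\ell_k\ge\ell_v$. The function $\psi_j$ depends on $v$ only through its level-$j$ group. We claim that

$$r\cdot\psi_j\le2C_1\varepsilon_j,\qquad \|\psi_j\|\le6C_1\varepsilon_j/\tau.\tag{12}$$

For $j=0$, both bounds follow from $\Phi(\overline\ell_0)\le8+C_1$. For $j\ge1$, we have $\psi_j\le\overline\ell_{j-1}-\underline\ell_{j-1}$, so the first bound follows from Equation 8. Also, $\psi_j$ vanishes unless $k\ge j$. In that case $\tau\|\underline\ell_{j-1}\|<2C_1\varepsilon_{j-1}$, and Equation 8 gives $\tau\|\overline\ell_{j-1}\|\le3C_1\varepsilon_{j-1}$. This proves the second bound.

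By Equation 12, $\eta_j\psi_j$ is a test. We include one such test for each level-$j$ group, which is consistent with Equation 9.

Since $\psi_j\le\overline\ell_k$, Equations 11 and 12 give $r\cdot\psi_j^2\le3C_1\varepsilon_j\|\ell_v\|$. Equation 5 therefore yields

$$P[\psi_j]-R[\psi_j]\le2\eta_jR[\psi_j^2]+\frac{c_j}{n\eta_j}\le\frac{\kappa_j\tau}2R\big[\|\ell_v\|\big]+\frac{c_j}{n\eta_j}.$$

We sum over $j$ and use Equations 10 and 11:

$$P[\ell_v]\le R[\overline\ell_k]+\tfrac\tau2R\big[\|\ell_v\|\big]+C\tau\le R[\ell_v]+\tau R\big[\|\ell_v\|\big]+C\tau=V_v+C\tau.\qquad\square$$

## Appendix C. Proof of Lemma 7

In this appendix, a *benchmark* $b$ is a loss $v$ together with a triple $(\varphi,g,\mu)$ that defines a benchmark strategy $w$. Its thresholds are those of $(v,g)$.

### C.1 Reducing the Number of States

Fix $b$ and $x$, and write $\pi(A)=\sum_{y\in A}\pi_y$. Put

$$F(y)=\pi(\{y':\varphi(x,y')\ge\varphi(x,y)\})\in[1/M,1].$$

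We partition the states by the value of $\lfloor n\log F(y)\rfloor$, which gives at most $n\log M+2$ blocks. Let $y^*$ be the state of highest score in the block of $y$, with ties broken by a fixed rule. Put $w^*(x,y)=w(x,y^*)$. Then

$$w^*\ge w,\qquad \pi\cdot w^*\le e^{1/n}.\tag{13}$$

To prove the second claim, suppose that $\{w^*>a\}$ is nonempty, and let $y$ have the lowest score in it. Every state with a score at least that of $y^*$ lies in $\{w>a\}$. Hence

$$\pi(\{w^*>a\})\le F(y)\le e^{1/n}F(y^*)\le e^{1/n}\pi(\{w>a\}).$$

Integration over $a\ge0$ gives the claim.

### C.2 Grouping the Benchmarks

The *level-$j$ ranking* of $b$ at $x$ consists of the map $y\mapsto y^*$ and the ordering of the pairs $(t,y^*)$, $t\in T_j$, by $\varphi(x,y^*)-\sigma_t$. It determines the rankings at lower levels.

We count the possible lists of rankings at any $2n$ points. There are $H$ families of scores. Within a family, the orderings of the states by score are determined by the signs of at most $2nm^2$ affine functions of $\beta$. These orderings fix the maps $y\mapsto y^*$. After we specify the infinite thresholds, the rankings are determined by the signs of at most $2n|T_j|^2(n\log M+2)^2$ affine functions of at most $D+|T_j|$ variables. The logarithm of the number of lists is therefore at most

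$$C(\varepsilon_j^{-1}\Lambda\log n+\Xi).\tag{14}$$

We put two benchmarks in the same *level-$j$ cell* if their losses have the same level-$j$ code and their level-$j$ rankings agree at the first $n$ observed values of $X$. The cells refine as $j$ increases, and the logarithm of their number obeys the bound in Equation 14. We choose a representative of each cell.

Given $b$, let $b_j$ represent its level-$j$ cell. Let $E_b$ be the set of $x$ at which the level-$j$ rankings of $b$ and $b_j$ differ for some $j\le J$. This set contains none of the first $n$ observations.

We use the following result (Blumer et al., 1989). Suppose that a class of sets has at most $\Pi$ traces on any $2n$ points, and that $nt\ge8$. Then the probability that $n$ independent observations miss some set in the class of measure greater than $t$ is at most $2\Pi\,2^{-nt/2}$.

We apply this to the class of sets defined like $E_b$ from arbitrary benchmarks $b,b_0,\dots,b_J$. That class does not depend on the data. By Equation 14,

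$$\frac{\log\Pi}n\le\frac{C(\varepsilon_J^{-1}\Lambda\log n+(J+2)\Xi)}n\le C\big(\tau+(J+2)\tau^2\big)\le C\tau,$$

since $J\le\log_2(4C_1/\tau)$. Thus, with probability at least $1-\delta/2$,

$$p(X\in E_b)\le C\tau\quad\text{for all }b.\tag{15}$$

This is the property required in Lemma 7, and we now assume it.

### C.3 The Tests

For each power of two $\rho\in[2,2/\tau]$ and each level-$j$ cell, we define

$$u_j(x,y)=\min\Big\{\rho,\ \inf_{b'}v'\big(w'^*(x,y)\big)\Big\}.$$

Here $b'$, with loss $v'$ and strategy $w'$, ranges over the members of the cell whose level-$j$ ranking at $x$ equals that of the representative.

Put $\chi_j=u_j-u_{j-1}$, where $u_{j-1}$ belongs to the parent cell and $u_{-1}=0$. Since $|\chi_j|\le\rho$ and $\eta_j\le1/3$, the function $-\eta_j\chi_j/\rho$ is a test. We include all these tests, which is consistent with Equation 9.

### C.4 The Estimate

Fix $b$. If $v(w_{\min})>1/\tau$, the lemma follows from $V_v\le8$. Otherwise, let $\rho$ be the power of two in $[v(w_{\min}),2v(w_{\min}))$, and let the $u_j$ belong to the cells of $b$.

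Suppose that $x\notin E_b$. The infimum that defines $u_j$ then runs over the members of the cell that have the same level-$j$ ranking at $x$ as $b$. These families contain $b$ and shrink as $j$ increases. Consequently,

$$u_0\le u_1\le\dots\le u_J\le v(w^*)\le v(w)\le\rho\qquad\text{off }E_b.\tag{16}$$

By Equation 7, Lemma 4 applies to the vectors $v'(w'^*)$ of each family. Since $e\rho<e^d$, some member satisfies $v'(w'^*)\le e^{\varepsilon_j}u_j$. By Equation 13 and Lemmas 2 and 3, it follows that $\Phi(\ell_v)\le(1+C\varepsilon_j)\Phi(u_j)$ for every $r$. As $\Phi(\ell_v)\le8$, we obtain

$$r\cdot u_j\ge\Phi(\ell_v)-C\varepsilon_j-\tau\rho\qquad\text{off }E_b.$$

Taking expectations and using Equation 15, we find

$$R[u_j]\ge V_v-C(\varepsilon_j+\rho\tau).\tag{17}$$

Put $S=(R[u_J]-V_v)_+$. By Equation 16, $|\chi_j|\le u_J-u_{j-1}+2\rho\mathbf 1_{E_b}$ everywhere. Equations 15 and 17 then give

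$$R\big[|\chi_j|\big]\le S+C(\varepsilon_j+\rho\tau),$$

where for $j=0$ we use $V_v\le8$ in place of Equation 17. Since $\chi_j^2\le\rho|\chi_j|$, Equation 5 yields

$$R[\chi_j]-P[\chi_j]\le2\eta_j\big(S+C\varepsilon_j+C\rho\tau\big)+\frac{\rho c_j}{n\eta_j}.$$

We sum over $j$, using $\sum_j2\eta_j\le1$, $\sum_j\eta_j\varepsilon_j\le\tau$ and Equation 10. The result is

$$P[u_J]\ge R[u_J]-S-C\rho\tau=\min\{R[u_J],V_v\}-C\rho\tau\ge V_v-C\rho\tau,$$

where the last step uses Equation 17 and $\varepsilon_J\le\tau$. Finally, Equations 15 and 16 give $P[v(w)]\ge P[u_J]-C\rho\tau$. Since $\rho<2v(w_{\min})$, the lemma follows. □

## Appendix D. Proof of Theorem 2

We first show that, for given beliefs, all investors act as if they faced the same horse race. This fact goes back to Huber and Strassen (1973) and Fujishige (1980); we include the short argument.

For a positive probability vector $r$, let $\pi=\pi(r)$ maximize $\sum_yr_y\log\pi_y$ subject to $\pi(A)\le\nu(A)$ for all $A$. We call $A$ *tight* if equality holds. By submodularity, the tight sets are closed under unions and intersections. Each $y$ lies in a tight set, since otherwise $\pi_y$ could be increased. Let $A_y$ be the smallest such set.

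If $y'\in A_y$, then moving a little mass from $y'$ to $y$ preserves the constraints. Optimality therefore gives $r_{y'}/\pi_{y'}\ge r_y/\pi_y$. So every upper level set of $r/\pi$ is a union of sets $A_y$, and is tight. It follows that

$$\pi\cdot w\le c(w)\quad\text{for all }w\ge0,$$

with equality if $w$ is a nondecreasing function of $r/\pi$. Tightness of $\mathcal Y$ and of the top level set gives $1/M\le\pi(\mathcal Y)\le1$ and $r/\pi\le M$.

Now let $q>0$ be such that $q/\pi$ is a nondecreasing function of $r/\pi$. In the horse race with prices $\pi$, each investor's optimal wealth under $q$ is a nondecreasing function of $r/\pi$. It is therefore affordable in the actual market, and so optimal there. In particular, it is at most $M$, and Equation 1 holds. Taking $q=r=h$ proves the second claim of the theorem, with score $\log(h/\pi(h))$.

For the first claim, we use $\pi(r)$ in Equation 6 and in the trivial cases at the start of Section 2.4. The grid $\Gamma$ and Lemma 2 are unchanged, by the preceding two paragraphs. Prices enter the rest of the proof in only two places:

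- Lemma 3 uses only that the cost is monotone and sublinear, with $c(1)\le1$. This holds because $\nu$ is nondecreasing and submodular (Lovász, 1983).
- Section C.1 holds with $\nu(A)$ in place of $\pi(A)$, and gives $c(w^*)\le e^{1/n}$.

The other steps are unchanged. □

## Appendix E. Proof of Theorem 3

We hide a list of signs in the utility function, and let the two candidates read it in opposite ways. Hiding signs in a loss is also the idea of the lower bounds of Rivkin et al. (2026) and Liu et al. (2026). Here the loss must come from a concave function of wealth alone.

*The market.* Let $N=100n$ and $\xi=1/(1000N)$, and let $X$ be uniform on $\{1,\dots,N\}$. At $x$, the bond pays $B_x=4+10\xi x$, and a position $a$ in the stock gives the wealth vector

$$(B_x+a,\ B_x-a,\ B_x+\xi a),\qquad |a|\le B_x\le4.01.$$

There is no arbitrage. The intervals $[B_x-5\xi,B_x+5\xi]$ tile an interval $I$ of length $0.01$.

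*The utilities.* Let $k_{+1}$ and $k_{-1}$ be odd, increasing, piecewise linear bijections of $[-5,5]$ with $k_{+1}(3)=k_{-1}(1)=2$. For $s\in\{\pm1\}^N$, define $\Psi_s$ on $I$ by

$$\Psi_s(B_x+\xi a)=\xi\big(10x+k_{s_x}(a)\big),\qquad|a|\le5.$$

We extend it continuously by constants on either side of $I$. These constants do not depend on $s$. Put

$$U_s(0)=0,\qquad U_s'(w)=1-\Psi_s(w)+\zeta e^{-w}.$$

For small $\zeta>0$, this is a utility function with $|U_s'-1|\le0.011$, so $U_s(9)\le10$.

*The candidates.* For $i=\pm1$, let $h^i(\cdot|x)=(h_1,h_2,1/3)$ be the probability vector that solves

$$h_1\big(1-\Psi_s(4+i)\big)-h_2\big(1-\Psi_s(4-i)\big)+\tfrac\xi3\big(1-\xi(10x+2i)\big)=0.$$

It is positive and does not depend on $s$. When $\zeta=0$, this equation is the first-order condition at $a=i(2+s_x)$. That point is the unique optimum, because the third state makes the objective strictly concave in $a$. There are finitely many triples $(s,x,i)$. We can thus fix $\zeta>0$ so small that the optimal position under $h^i$ is always within $0.01$ of $i(2+s_x)$.

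*The response to an arbitrary model.* Let $a(q,x,s)$ be the optimal position under any probability vector $q$. For $0.01<|t|<B_x$, we have $a(q,x,s)>t$ exactly when

$$q_1U_s'(B_x+t)-q_2U_s'(B_x-t)+q_3\xi U_s'(B_x+\xi t)>0.$$

The first two arguments lie outside $I$, so this condition depends on $s$ only through $s_x$. Hence $a(q,x,s)$ is within $0.02$ of some function $a^0(q,x,s_x)$.

*The true measure.* Draw $s$ and $i$ independently and uniformly, put $\theta=is$, and let

$$p(\cdot|x)=\Big(\frac13+\frac{\theta_x}6,\ \frac13-\frac{\theta_x}6,\ \frac13\Big).$$

The gain in expected utility of the position $a$ over the bond is within $0.04$ of $a\theta_x/3$. Since $E[i(2+s_x)\theta_x]=1$, the average gain of the candidate $h^i$ is at least $0.99/3-0.04=0.29$.

Now condition on the data and on the randomness of the method and of its model. If $x$ was not observed, then $(i,\theta_x)$ is still uniform on $\{\pm1\}^2$. So $s_x=i\theta_x$ is independent of $\theta_x$, and $a^0(q,x,s_x)\theta_x$ has mean zero. A new $X$ is among the observed values with probability at most $0.01$. The average gain of the learned model is therefore at most

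$$\frac{0.01\cdot4.01+0.02}3+0.04<0.07.$$

The difference exceeds $1/5$ on average over $(s,i)$, and hence for some fixed $(s,i)$. □
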